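# Preprocessing for Exact Robust Shortest Paths in Graphs with Small Separators

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far preprocessing can accelerate exact robust shortest path queries.

In the model of Bertsimas and Sim, each of the $m$ arcs of a digraph has an integral nominal length and an integral deviation, and at most $\Gamma$ arcs deviate. Their theorem reduces a query to one nominal query per distinct deviation. Preprocessing these nominal metrics separately can cost quadratic space and linear query time.

Suppose that every subgraph with $k$ arcs has treewidth $O(k^\alpha)$, where $\alpha<1$. For any budget known at preprocessing time and any $r\le\sqrt m$, we construct an exact oracle with space $\tilde O(m^2/r^{1-\alpha})$ and query time $\tilde O(r^{1+\alpha})$. The hidden factors are polylogarithmic in $m$ and the largest deviation, and they do not depend on $\Gamma$. For planar digraphs this gives space $\tilde O(m^{7/4})$ and time $\tilde O(m^{3/4})$.

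We then consider schemes that assemble an answer from three stored paths, taken from a label of the source, a global table and a label of the target. For constant $\Gamma\ge1$, $\alpha\le 1/2$ and labels of $O(T)$ paths with $T\le m^{1-\epsilon}$, the worst-case table size is $m^2/T^{1-\alpha}$, up to a factor $m^\epsilon$. Without a table, labels need $m^{1-\epsilon}$ paths, even for $\Gamma=1$ on graphs of bounded treewidth and bounded highway dimension.

**2012 ACM Subject Classification** Theory of computation → Shortest paths

**Keywords and phrases** Robust Optimization, Distance Oracles, Planar Graphs, Hub Labels

## 1 Introduction

We show that a planar network with polynomially bounded integral data can be stored in truly subquadratic space so that exact cost-robust distances can be retrieved in truly sublinear time. We also determine the limits of a natural class of preprocessing techniques based on labels and tables.

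Nominal route planning owes its speed to preprocessing. Contraction hierarchies [12], hub labels [7] and transit nodes [3] answer a query after inspecting a tiny part of the network. Small separators and low highway dimension [1] are the usual explanations for their success.

The cost-robust problem of Bertsimas and Sim [4] charges a path its nominal length plus its $\Gamma$ largest deviations. Let $\Theta$ consist of zero and all deviations. An optimal path is a nominal shortest path for one of $|\Theta|$ cost functions, indexed by a *threshold* $\theta\in\Theta$. Hansknecht, Richter and Stiller [14] accelerate the search for this threshold considerably, but their queries still run many Dijkstra searches. They report that they found no preprocessing technique which reduces the query time significantly.

The difficulty is that the right threshold depends on both endpoints. One can build a nominal oracle for every threshold, but this multiplies space and query time by $|\Theta|$, which may be as large as the number of arcs. One can also tabulate all answers in quadratic space. We ask whether the structure that helps nominal queries permits anything better.

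### 1.1 Our contribution

A class of digraphs has *separator exponent* $\alpha\in[0,1)$ if every subgraph with $k$ arcs has treewidth $O(k^\alpha)$. Planar graphs, and all graphs excluding a fixed minor, have exponent $1/2$ [2]. Graphs of bounded treewidth have exponent $0$. Throughout, the data are integral and $\Gamma$ is known at preprocessing time.

- We prove that optimal thresholds are shared. Between two regions with $r$ arcs and $\beta$ boundary vertices each, $\tilde O(r\beta)$ combinations of an exit, an entry and a threshold serve all queries. The bound does not depend on $\Gamma$ (Theorem 4).
- For exponent $\alpha$ and $r\le\sqrt m$ we obtain an exact oracle with space $\tilde O(m^2/r^{1-\alpha})$ and query time $\tilde O(r^{1+\alpha})$ (Theorem 5).
- We introduce *transit schemes*, a robust analogue of transit node routing. For constant $\Gamma\geq 1$ and $\alpha\le1/2$ we determine their trade-off between label size and table size up to a factor $m^\epsilon$. For bounded treewidth and polynomially bounded deviations we determine it for all $1\le\Gamma\le m$ (Theorems 7 and 9).
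- We show that transit schemes without a table, which model robust hub labels, need almost quadratic total size. This holds for $\Gamma=1$ on trees with doubled edges whose highway dimension is bounded in every scenario (Theorem 10).

The lower bounds need no complexity assumption, but they concern transit schemes and not arbitrary data structures. All results are worst-case bounds. When $|\Theta|$ is small, one nominal oracle per threshold remains preferable.

### 1.2 Organization of this paper

Section 2 fixes the notation and states two preparatory lemmas. Section 3 proves the theorem on shared thresholds, and Section 4 turns it into an oracle. Section 5 defines and constructs transit schemes. Section 6 gives the lower bounds. Routine proofs are collected in Appendix A.

### 1.3 Related work

Lee and Kwon [17] roughly halve the number of nominal problems required in [4]. Hansknecht et al. [14] discard thresholds by means of lower bounds and reuse information between searches. Neither approach preprocesses the graph. Preprocessing has been engineered for related problems, such as constrained shortest paths [19] and costs whose parameters are supplied with the query [8]. We know of no earlier exact robust oracle with truly subquadratic space and truly sublinear query time, even for bounded treewidth.

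For nominal distances, almost linear space and polylogarithmic query time are attainable in planar graphs [5] and in graphs of bounded treewidth [6]. Our oracle follows the older plan of Djidjev [9], which tabulates distances between the boundary vertices of a division into regions [10]. We also use hitting sets for long paths [20], and we count integral slopes as in parametric shortest path algorithms [15].

Transit schemes adapt the 3-hopset oracles of Gupta, Kosowski and Viennot [13] to robust costs. Kosowski, Uznański and Viennot [16] prove that nominal hub labels need almost linear size in general sparse graphs. They use sums of squares to force shortest paths through the midpoint of two vectors. We borrow this idea and encode the midpoint in the threshold, so that the graph itself can be a tree with doubled edges.

## 2 Robust distance queries

Let $D=(V,A)$ be a digraph with $m$ arcs and no loops or isolated vertices. Parallel arcs are allowed. Each arc has a cost $c(a)\in\mathbb N_0$ and a deviation $d(a)\in\mathbb N_0$. Put $U:=\max d(A)$ and $\Theta:=\{0\}\cup d(A)$, and let $\Gamma\in\{0,\dots,m\}$.

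The robust cost $c^\Gamma(P)$ of a walk $P$ is $c(P)$ plus the sum of its $\Gamma$ largest deviations, counted with multiplicity. Removing a cycle does not increase it. We write $\operatorname{rob}(s,t)$ for its minimum over all $(s,t)$-paths.

Space is measured in words that can hold the cost of a path. The notation $\tilde O$ hides factors polynomial in $\log(m+U)$. Constants may depend on the graph class.

Let $c_\theta(a):=c(a)+\max(d(a)-\theta,0)$, and let $\delta_\theta$ be the distance with respect to $c_\theta$.

▶ **Theorem 1** (Bertsimas and Sim [4]). *Every walk $P$ satisfies $c^\Gamma(P)=\min_{\theta\ge0}(\Gamma\theta+c_\theta(P))$. The minimum is attained at the $(\Gamma+1)$-st largest deviation on $P$, or at $0$ if $P$ has at most $\Gamma$ arcs. Consequently,*

$$\operatorname{rob}(s,t)=\min_{\theta\in\Theta}\big(\Gamma\theta+\delta_\theta(s,t)\big).\tag{1}$$

We partition $A$ into *regions*. For a region $R$, let $V(R)$ be the set of endpoints of its arcs. Its *boundary* $\partial R$ consists of the vertices it shares with other regions. Distances using only arcs of $R$ are denoted by $\delta^R_\theta$. For each vertex $s$ we fix a region $R(s)$ with $s\in V(R(s))$.

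The following two lemmas are proved in Appendix A. The first is a version of Frederickson's division [10].

▶ **Lemma 2.** *Let $D$ belong to a class of separator exponent $\alpha$, and let $1\le r\le m$. Then $A$ can be partitioned into $O(m/r)$ regions, each with at most $r$ arcs and $O(r^\alpha)$ boundary vertices. Up to logarithmic factors in these bounds, such a partition can be found in polynomial time.*

▶ **Lemma 3.** *Let $R$ have at most $r$ arcs, and let $y$ be reachable from $x$ in $R$. Then $[0,\infty)$ splits into $O(r)$ intervals, on each of which $\theta\mapsto\delta_\theta^R(x,y)$ is affine and realized by a single path. This **profile** can be computed in polynomial time.*

## 3 Sharing thresholds

Fix distinct regions $R$ and $R'$. For $s\in V(R)$, $t\in V(R')$ and a triple $(u,v,\theta)\in\partial R\times\partial R'\times\Theta$, equation (1) gives

$$\operatorname{rob}(s,t)\le\Gamma\theta+\delta^R_\theta(s,u)+\delta_\theta(u,v)+\delta^{R'}_\theta(v,t).\tag{2}$$

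We say that the triple *serves* $(s,t)$ if equality holds.

The deviations inside the two regions can single out on the order of $r$ thresholds for one pair $(u,v)$. Allowing this many for every pair gives $r\beta^2$ triples, where $\beta$ is the size of the boundaries. In a planar graph that is as many as there are queries. The next theorem saves a factor $\beta$. It makes no assumption about the graph outside the two regions.

▶ **Theorem 4.** *Let $R\ne R'$ each have at most $r$ arcs and at most $\beta\ge1$ boundary vertices. For every $\Gamma$ there is a set of $\tilde O(r\beta)$ triples which serves every pair in $V(R)\times V(R')$ of finite robust distance. The bound does not depend on $\Gamma$.*

The idea is to cut off both ends of an optimal path and to replace their cost by a linear function of the threshold. If the threshold stays optimal, it is determined by the two cut vertices and one slope. Otherwise, some arc that was cut off has a deviation near the threshold. We use such arcs to restrict both the cut vertices and the slope.

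**Proof.** We may assume $\beta\le2r$. We use the greedy bound for hitting sets: any $N$ subsets of an $n$-element set, each of size at least $k$, are hit by $O((n/k)\log(2N))$ elements.

*Cuts.* Consider a pair $(s,t)$. Let $\theta$ be the smallest minimizer in (1), and fix a $c_\theta$-shortest $(s,t)$-path $P$. Let $u$ be its first vertex in $\partial R$ and $v$ its last vertex in $\partial R'$. Both exist because $R\ne R'$. The *prefix* from $s$ to $u$ lies in $R$, and the *suffix* from $v$ to $t$ lies in $R'$. They share no arc, so $v$ does not precede $u$.

A *cut* $(x,y)$ consists of a vertex $x$ of the prefix and a vertex $y$ of the suffix. Its set $O$ of *outer arcs* consists of the arcs of $P$ before $x$ or after $y$.

For an arc set $N$, let $g(N)$ count the arcs of $N$ with $d(a)>\theta$. The error of linearizing the cost of $N$ at $\theta$ is

$$e_N(\tau):=c_\tau(N)-c_\theta(N)+g(N)(\tau-\theta).$$

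An arc contributes $\max(\tau-d(a),0)$ if $d(a)>\theta$, and $\max(d(a)-\tau,0)$ otherwise. Hence

$$0\le e_N(\tau)\le|\tau-\theta|\cdot\big|\{a\in N:\min(\theta,\tau)\le d(a)\le\max(\theta,\tau)\}\big|.\tag{3}$$

The *slope* of the cut is $\gamma:=\Gamma-g(O)$, and its *linearized objective* is

$$\Lambda(\tau):=\gamma\tau+\delta_\tau(x,y).$$

We have $\delta_\tau(s,t)\le c_\tau(O)+\delta_\tau(x,y)$, with equality at $\tau=\theta$. By the choice of $\theta$, every $\tau\in\Theta$ therefore satisfies

$$\Lambda(\tau)+e_O(\tau)\ge\Lambda(\theta),\quad\text{strictly if }\tau<\theta.\tag{4}$$

Suppose that the cut is moved outwards to $(\bar x,\bar y)$, so that a set $N$ of arcs ceases to be outer. The slope grows by $g(N)$. Moreover $\delta_\tau(\bar x,\bar y)\le c_\tau(N)+\delta_\tau(x,y)$, again with equality at $\theta$. The new objective $\bar\Lambda$ thus satisfies

$$\bar\Lambda(\tau)-\bar\Lambda(\theta)\le\Lambda(\tau)-\Lambda(\theta)+e_N(\tau).\tag{5}$$

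We say that $\tau\in\Theta$ *beats* $\theta$ at a cut if $(\Lambda(\tau),\tau)$ is lexicographically smaller than $(\Lambda(\theta),\theta)$. By (4), this implies $e_O(\tau)>0$. The *radius* of the cut is the distance from $\theta$ to the nearest value that beats it, rounded down to a power of two. It is infinite if no value beats $\theta$. By integrality, a finite radius lies between $1$ and $U$.

*Windows and hitting sets.* For a power of two $\rho\in[1,U]$, a *window of scale $\rho$* is an interval $W=[i\rho/2,(i+1)\rho/2)$ with $i\in\mathbb N_0$. Let $\hat W$ be $W$ extended by $2\rho$ on both sides. Let $n_W$ count the arcs of $R\cup R'$ with deviation in $\hat W$. Each arc is counted for at most nine windows of one scale, so

$$\sum_{W\text{ of scale }\rho}n_W\le18r.\tag{6}$$

There are $O(r^4)$ cuts over all pairs $(s,t)$. Hence, for each window $W$ and each power of two $k\le n_W$, there is a set $Z(W,k)$ of $\tilde O(n_W/k)$ arcs which hits every set $\{a\in O:d(a)\in\hat W\}$ of size at least $k$.

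Put $\lambda:=\lceil r/\beta\rceil$. Choose a further set $Z_0$ of $\tilde O(\beta)$ arcs which hits the first $\lambda$ arcs of every prefix, and the last $\lambda$ arcs of every suffix, having more than $\lambda$ arcs. Let $H$ consist of $\partial R$, $\partial R'$ and the endpoints of $Z_0$.

For a window $W$, let $H_W$ consist of $H$ and the endpoints of all sets $Z(W',k')$ with $W'\supseteq W$ and $k'>n_{W'}/\beta$. There is at most one such window per scale, and each of these sets has $\tilde O(\beta)$ arcs. Thus $|H_W|=\tilde O(\beta)$.

*Choosing a cut.* Every pair has a cut with $x,y\in H$ and at most $2\lambda$ outer arcs. We start with such a cut. If its radius is infinite, we keep it. In that case $\theta$ is the smallest minimizer of $\Lambda$ on $\Theta$, so it is determined by $(x,y,\gamma)$. These pairs produce at most $|H|^2(2\lambda+1)=\tilde O(r\beta)$ triples $(x,y,\theta)$.

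For any other pair we proceed in rounds. At the start of a round, let $\rho$ be the radius of the current cut and $W$ the window of scale $\rho$ containing $\theta$. Choose a value $\tau$ which beats $\theta$ and satisfies $\rho\le|\tau-\theta|<2\rho$. The set $K$ of outer arcs with deviation in $\hat W$ is nonempty by (3). Let $k$ be the power of two with $k\le|K|<2k$.

1. If $k\le n_W/\beta$, stop.
2. Otherwise choose $a\in K\cap Z(W,k)$. Move $x$ to the tail of $a$ if $a$ lies on the prefix, and move $y$ to the head of $a$ if it lies on the suffix. Stop if the new radius is at least $\rho$. If it is smaller, start another round.

The radius decreases from round to round. So the process ends, and its windows are nested. Take $\rho,W,k,\tau$ from the last round. The final cut has the following properties.

- **(a)** No value in $W\cap\Theta$ beats $\theta$, since the final radius is at least $\rho$.
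- **(b)** Fewer than $2k$ outer arcs have their deviation in $\hat W$.
- **(c)** We have $\Lambda(\tau)\le\Lambda(\theta)+4k\rho$. Indeed, $\tau$ beat $\theta$ at the start of the round, and (3) and (5) bound the effect of a move by $2k\cdot2\rho$.
- **(d)** Both $x$ and $y$ lie in $H_W$. If $k>n_W/\beta$, one of them is an endpoint of an arc of $Z(W,k)$.

*Few slopes occur.* Consider two pairs that end with the same $W,k,x,y$ and the same sign $\sigma$ of $\tau-\theta$. We mark the quantities of the second pair by primes. Properties (c) and (a) of the first pair give

$$\Lambda(\tau)\le\Lambda(\theta')+4k\rho.$$

Both $\theta'$ and $\tau$ lie in $\hat W$, and $\rho/2\le\sigma(\tau-\theta')\le5\rho/2$. Applying (4), (3) and (b) to the second pair gives

$$\Lambda'(\tau)\ge\Lambda'(\theta')-5k\rho.$$

The two objectives contain the same distance term. Subtraction yields $(\gamma-\gamma')(\tau-\theta')\le9k\rho$, and hence $\sigma(\gamma-\gamma')\le18k$. Exchanging the roles of the pairs, we obtain

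$$|\gamma-\gamma'|\le18k.$$

By (a), the threshold is determined by $(W,x,y,\gamma)$. Therefore only $O(k)$ thresholds occur for fixed $(W,k,x,y)$.

*Counting.* Fix $W$ and $k$, and apply (d). If $k\le n_W/\beta$, there are $\tilde O(\beta^2)$ choices of $(x,y)$. Otherwise there are $\tilde O(\beta n_W/k)$ choices. In both cases we obtain $\tilde O(\beta n_W)$ triples $(x,y,\theta)$. There are logarithmically many scales and values of $k$, so (6) bounds the total by $\tilde O(r\beta)$.

It remains to pass to boundary vertices. For each triple $(x,y,\theta)$, select one pair that produced it. Let $P_0$ be the path of this pair and $u_0,v_0$ its vertices $u,v$. For any pair with the same triple, we may replace the part of its path between $x$ and $y$ by the corresponding part of $P_0$, since both parts are $c_\theta$-shortest. The resulting walk reaches $u_0$ inside $R$ and runs from $v_0$ to its target inside $R'$. Thus $(u_0,v_0,\theta)$ serves all these pairs. ◀

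## 4 An exact oracle

The construction in the preceding proof is needed only for the analysis. The oracle itself is built by greedy set cover.

▶ **Theorem 5.** *Let $D$ belong to a class of separator exponent $\alpha<1$. For every $\Gamma$ and every $1\le r\le\sqrt m$, one can construct in polynomial time a data structure of size $\tilde O(m^2/r^{1-\alpha})$ which, given $s$ and $t$, returns $\operatorname{rob}(s,t)$ and a minimizer of (1) in time $\tilde O(r^{1+\alpha})$. Neither bound depends on $\Gamma$.*

**Proof.** Take the regions of Lemma 2 and store the following.

1. For every two vertices of a common region, store the robust distance and an optimal threshold. This takes $\tilde O(mr)$ space.
2. For every vertex $s$, store the profiles inside $R(s)$ to and from each vertex of $\partial R(s)$. By Lemma 3, this takes $\tilde O(mr^{1+\alpha})$ space.
3. For every ordered pair of distinct regions, store a list of triples serving all pairs of finite distance. With each triple $(u,v,\theta)$ store $\delta_\theta(u,v)$.

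Finding a shortest list is a set cover problem of polynomial size. The greedy algorithm loses a logarithmic factor against the bound of Theorem 4. Each list therefore has length $\tilde O(r^{1+\alpha})$, and all lists together take $\tilde O(m^2/r^{1-\alpha})$ space. For $r\le\sqrt m$ this dominates the other two terms.

Algorithm 1 answers a query. By (2), none of its candidates is too small, and a serving triple gives the exact value. Each triple costs two binary searches. ◀

> **Algorithm 1:** A robust distance query.
>
> **Input:** Vertices $s,t$
>
> **Output:** $\operatorname{rob}(s,t)$ and an optimal threshold
>
> - **if** $R(s)=R(t)$ **then return** the stored answer
> - **for each** $(u,v,\theta)$ in the list of $(R(s),R(t))$ **do**
>   - Evaluate the profiles of $(s,u)$ and $(v,t)$ at $\theta$
>   - Compute the right-hand side of (2)
> - **return** the smallest value and its threshold, or $\infty$ if no value is finite

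With $r=\sqrt m$, planar digraphs need space $\tilde O(m^{7/4})$ and time $\tilde O(m^{3/4})$. For bounded treewidth, the product of space and time is $\tilde O(m^2)$ throughout the range of $r$. If the path itself is wanted, one run of Dijkstra's algorithm at the returned threshold finds it.

## 5 Transit schemes

A subpath of a robust shortest path need not be a robust shortest path. A robust label may therefore have to hold several paths to the same hub. For this reason the following model counts paths.

▶ **Definition 6.** A *transit scheme* consists of a *table* $M$ of paths and two *labels* for every vertex $s$: a set $L^+(s)$ of paths starting at $s$, and a set $L^-(s)$ of paths ending at $s$. Whenever $t$ is reachable from $s$, there must be an $(s,t)$-walk $P_1P_2P_3$ of robust cost $\operatorname{rob}(s,t)$ with

$$P_1\in L^+(s),\qquad P_2\in M,\qquad P_3\in L^-(t).$$

Any of the three parts may instead be empty. The *width* of the scheme is the largest cardinality of a label. Its *size* is $|M|$.

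A stored path counts once, whatever its length. The scheme may depend on $c$, $d$ and $\Gamma$ in any way, and finding the right three parts is free.

Robust hub labels are the case $M=\emptyset$. So is a contraction hierarchy whose two upward searches run to completion, with the paths generated by these searches as labels. Transit node routing adds a table. The model does not cover searches that use the target to decide what to read near the source.

▶ **Theorem 7.** *Let $D$ belong to a class of separator exponent $\alpha<1$, let $\Gamma\ge1$, and let $1\le r\le m$. There are transit schemes of*

1. *width $O(\Gamma r)$ and size $O(\Gamma m^2/r^{1-\alpha})$, and of*
2. *width $O(r^{1+\alpha})$ and size $\tilde O(m^2/r^{1-\alpha})$.*

**Proof.** Take the regions of Lemma 2. In both schemes, $L^+(s)$ contains a robust shortest path to each reachable vertex of $V(R(s))$. For the second scheme, add to the labels the paths of the profiles to and from the boundary. Add to the table a $c_\theta$-shortest $(u,v)$-path for each triple of Theorem 4. The bounds follow as in Theorem 5.

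For the first scheme, put $\lambda:=\lceil r^{1-\alpha}\rceil$. Sort the arcs by deviation and select every $\lceil m/\lambda\rceil$-th deviation, together with $0$ and $U+1$. Consecutive distinct selected values define $O(\lambda)$ *blocks* $J=[\theta^-,\theta^+)$.

An arc is *special* for $J$ if $\theta^-<d(a)<\theta^+$, and *high* if $d(a)\ge\theta^+$. The *hubs* of $J$ are all boundary vertices and all endpoints of special arcs. There are $O(m/\lambda)$ of them. If a path $Q$ has no special arcs and exactly $g$ high arcs, then $g\tau+c_\tau(Q)$ is constant for $\tau\in J$. We call this constant the *weight* of $Q$.

For each block we store the following paths, whenever they exist.

- For every vertex $s$, hub $x\in V(R(s))$ and $g\in\{0,\dots,\Gamma\}$, the label $L^+(s)$ receives an $(s,x)$-path of least weight among those with no special arcs and $g$ high arcs. The labels $L^-$ are symmetric.
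- For every two hubs $x,y$ and $\gamma\in\{0,\dots,\Gamma\}$, the table receives an $(x,y)$-path $Q$ minimizing $\min_{\tau\in J\cap\Theta}(\gamma\tau+c_\tau(Q))$.

The size is $O(\Gamma m^2/\lambda)$. A hub in $V(R)\setminus\partial R$ is an endpoint of a special arc of $R$, and each arc is special for at most one block. Hence the width is $O(\Gamma(\lambda r^\alpha+r))=O(\Gamma r)$.

To prove correctness, let $P$ be a robust shortest $(s,t)$-path with $t\notin V(R(s))$. Let $\theta$ be the threshold given for $P$ by Theorem 1, and let $J$ be its block. The path contains a boundary vertex. Its first hub $x$ lies in $V(R(s))$ and its last hub $y$ lies in $V(R(t))$.

The parts before $x$ and after $y$ contain no special arcs. Let them contain $g_1$ and $g_3$ high arcs. At most $\Gamma$ deviations on $P$ exceed $\theta$, so $\gamma:=\Gamma-g_1-g_3\ge0$. Let $P_1,P_2,P_3$ be the paths stored for these parameters, and let $\tau$ be the minimizer belonging to $P_2$. Then

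$$c^\Gamma(P_1P_2P_3)\le\big(g_1\tau+c_\tau(P_1)\big)+\big(\gamma\tau+c_\tau(P_2)\big)+\big(g_3\tau+c_\tau(P_3)\big).$$

Each bracket is at most the same expression for the corresponding part of $P$ at $\theta$. The sum is therefore at most $\Gamma\theta+c_\theta(P)=\operatorname{rob}(s,t)$. ◀

## 6 Lower bounds

We now show that the first bound of Theorem 7 is essentially optimal for constant $\Gamma$ and $\alpha\le1/2$. The main tool is a gadget which lets distant parts of a path refer to a common number $z$.

### 6.1 Switches

Consider an acyclic *skeleton* with designated sources and sinks. A *route* is a path from a source to a sink. Each skeleton arc $e$ carries a function $\phi_e:\{0,\dots,\lambda-1\}\to\mathbb N_0$. It also carries a set $Y_e\subseteq\{1,\dots,\lambda-1\}$ containing every $z$ with $\phi_e(z)\ne\phi_e(z-1)$. We require that, for each $z\ge1$, all routes have the same number $\nu(z)\ge1$ of arcs $e$ with $z\in Y_e$.

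Choose an integer $G$ larger than all $|\phi_e(z)-\phi_e(z-1)|$. Replace each arc $e$ by a chain of $1+|Y_e|$ *links*. The first link is an arc with $(c,d)=(\phi_e(0),0)$. For each $z\in Y_e$ there follows a *switch of index $z$*, which consists of two parallel arcs:

$$\text{safe: }(2G,\,0),\qquad\text{risky: }\Big(G+\phi_e(z)-\phi_e(z-1),\ G\sum_{z'=1}^{z}\nu(z')\Big).$$

For a route $Q$, let $Q^z$ be the path along $Q$ which takes the risky arc exactly at the switches of index at most $z$.

▶ **Lemma 8.** *For $\Gamma=1$, every robust shortest path from a source to a sink has the form $Q^z$. The robust cost of $Q^z$ is $\kappa+\sum_{e\in Q}\phi_e(z)$, where $\kappa$ is independent of $Q$ and $z$.*

**Proof.** Let $z$ be the largest index at which an optimal path takes a risky arc, or $0$ if there is none. At any switch of index at most $z$, the risky arc is strictly cheaper than the safe one and does not raise the largest deviation. So the path has the form $Q^z$.

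Put $\kappa:=2G\sum_{z'}\nu(z')$. By telescoping, the nominal cost of $Q^z$ is

$$\kappa+\sum_{e\in Q}\phi_e(z)-G\sum_{z'=1}^{z}\nu(z').$$

The largest deviation on $Q^z$ cancels the last term. ◀

### 6.2 Labels versus tables

▶ **Theorem 9.** *Fix $\alpha\in[0,1/2]$ and $\epsilon\in(0,1)$. There is a class of planar digraphs of bounded degree and separator exponent $\alpha$ with the following property. Let $m$ be sufficiently large, $1\le T\le m^{1-\epsilon}$ and $1\le\Gamma\le m^{1-\alpha}$. Then some instance in the class has $O(m)$ arcs and polynomially bounded data, and each of its transit schemes of width at most $T$ has size at least $m^{2-\epsilon}/T^{1-\alpha}$.*

**Proof.** We first treat $\Gamma=1$. The parameters are an even constant $b$ and positive integers $\ell$ and $q$. Put

$$\lambda:=b^\ell,\qquad\mu:=\lceil\lambda^{\alpha/(1-\alpha)}\rceil\le\lambda,\qquad X:=q\mu.$$

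We identify $z\in\{0,\dots,\lambda-1\}$ with its vector $(z_1,\dots,z_\ell)$ of digits in base $b$, where $z_1$ is the most significant.

*The grid.* The skeleton has rows $w=1,\dots,\mu$. Each row is a directed path through the left columns $X,\dots,1,0$ and then through the right columns $0,1,\dots,X$. The arc between the two columns $0$ is the *bridge* of the row. It has $\phi\equiv0$ and $Y=\{1,\dots,\lambda-1\}$. The other arcs of row $w$ are *horizontal* and have $\phi\equiv\mu-w$.

In the left columns $1,\dots,X$, *vertical* arcs lead from row $w$ to row $w+1$. In the right columns $1,\dots,X$, they lead from row $w+1$ to row $w$. In both cases $\phi\equiv qw$. Horizontal and vertical arcs have $Y=\emptyset$. After the replacement of Section 6.1, we subdivide each of them into $\lceil\lambda/\mu\rceil$ arcs of the same total cost and deviation zero.

*The trees.* In each left and right column $1,\dots,X$, the vertex in row $1$ is the root of a complete $b$-ary tree. Its leaves are the vectors $p\in\{0,\dots,b-1\}^\ell$. An arc of *level* $h$ joins $(p_h,\dots,p_\ell)$ to its parent $(p_{h+1},\dots,p_\ell)$. It has

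$$\phi(z)=(p_h-z_h)^2,$$

and $Y$ consists of the positive multiples of $b^{\ell-h}$ below $\lambda$. Left trees are directed towards the root, and their leaves are the sources. Right trees are directed away from the root, and their leaves are the sinks.

Every route contains one bridge and two arcs of each level, so Lemma 8 applies. An arc of level $h$ becomes a chain of $b^h$ links, and a tree has $b^{\ell-h+1}$ such arcs. The instance therefore has $O(X\ell\lambda)$ arcs. It is planar and acyclic, has bounded degree, and its data are polynomially bounded.

*The separator exponent.* Consider a subgraph with $k$ arcs. Merge parallel arcs, delete the trees and all incomplete chains, and shrink each remaining chain to one edge. This reduces the treewidth by at most a constant. Every chain in the grid has at least $\lambda/\mu$ links, so the result is a subgraph of a grid with $\mu$ rows and has at most $k\mu/\lambda$ edges. Its treewidth is $O(1+\min(\mu,\sqrt{k\mu/\lambda}))$. Finally,

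$$\min\big(\mu,\sqrt{k\mu/\lambda}\big)\le\mu^{1-2\alpha}(k\mu/\lambda)^\alpha\le2k^\alpha.$$

*Optimal paths.* Take the source $p$ in left column $i$ and the sink $p'$ in right column $j$. By Lemma 8, the route and the number $z$ can be optimized independently.

The number $z$ minimizes $\|p-z\|^2+\|p'-z\|^2$. Call the pair *good* if $p$ and $p'$ agree modulo $2$ in every coordinate. For a good pair, the unique minimizer is the vector $z=(p+p')/2$. There are $X^2\lambda^2/2^\ell$ good pairs.

A route over the bridge of row $w$ stays in the rows up to $w$. It pays $qw(w-1)$ for vertical arcs and uses $i+j$ horizontal arcs. It is cheapest exactly when all of these lie in row $w$. Its cost in the grid is then $qw(w-1)+(i+j)(\mu-w)$. Comparing with the neighboring rows, and using $0\le i+j\le2q\mu$ for the first and last row, every optimal row satisfies

$$2q(w-1)\le i+j\le2qw.\tag{7}$$

*Counting.* Consider a scheme of width at most $T$ and size $S$. For each good pair, fix an optimal path $P_1P_2P_3$ provided by the scheme. We distinguish three cases.

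1. The path $P_1$ contains part of a horizontal arc. Then it reveals $p$, $i$ and $w$. It also reveals $z$, because a chain of level $\ell$ contains a switch of every index. This determines $p'$, and (7) leaves at most $2q+1\le3q$ values of $j$. At most $X\lambda\cdot T\cdot3q$ good pairs fall into this case.
2. The path $P_3$ contains part of a horizontal arc. The same bound holds by symmetry.
3. Otherwise $P_2$ contains all horizontal arcs of the path and the bridge between them. It reveals $i$, $j$ and $z$. Each table entry thus accounts for at most $\lambda$ good pairs.

Altogether,

$$X^2\lambda^2/2^\ell\le6X^2\lambda T/\mu+\lambda S.$$

In particular,

$$\lambda\mu\ge12\cdot2^\ell T\quad\Longrightarrow\quad S\ge X^2\lambda/2^{\ell+1}.\tag{8}$$

*The parameters.* Choose $b$ so large that $\eta:=\log_b2\le\epsilon/4$. Then $2^\ell=\lambda^\eta$. Let $\ell$ be the least positive integer with $\lambda^{1/(1-\alpha)-\eta}\ge12T$. The premise of (8) holds, and the minimality of $\ell$ gives

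$$\lambda\mu\le2\lambda^{1/(1-\alpha)}=O(T^{1+2\eta})=O(m^{1-\epsilon/2}).\tag{9}$$

For large $m$ we can therefore let $X$ be the largest positive multiple of $\mu$ with $X\ell\lambda\le m$. Then $X\ge m/(2\ell\lambda)$. By (9), $\lambda^{1+\eta}=O(T^{1-\alpha}m^{3\eta})$. For large $m$, (8) now yields

$$S\ge\frac{m^2}{8\ell^2\lambda^{1+\eta}}\ge\frac{m^{2-\epsilon}}{T^{1-\alpha}}.$$

*Larger budgets.* Insert into each bridge $\Gamma-1$ consecutive arcs of cost zero whose deviation is the largest in the instance. On every path from a source to a sink, these arcs absorb $\Gamma-1$ units of the budget. The optimal choices of route and switches are unchanged. By (9) we have $\mu=O(m^\alpha)$, so only $O(m)$ arcs are added. ◀

For planar graphs and constant $\Gamma$, the optimal table size at width $T$ is thus $m^2/\sqrt T$, up to a factor $m^\epsilon$. For nominal distances, the boundary table of [9] needs only $O(m^2/T^2)$ entries with $O(T)$ access vertices per vertex.

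### 6.3 Hub labels

Hansknecht et al. [14] attribute the failure of preprocessing to the wide range between $c$ and $c+d$. For hub labels, an obstacle remains even when no length can more than double.

An undirected graph has *highway dimension* at most $h$ if, for every $\rho>0$ and every ball of radius $4\rho$, some $h$ vertices meet all shortest paths of length greater than $\rho$ inside the ball [1].

▶ **Theorem 10.** *For every $\epsilon>0$ there are arbitrarily large undirected instances with $m$ edges and $\Gamma=1$ with the following properties.*

1. *The graph is a tree of bounded degree in which some edges are doubled, and $d\le c$.*
2. *For every choice of lengths between $c$ and $c+d$, the highway dimension is bounded by a constant depending only on $\epsilon$.*
3. *Every transit scheme without a table stores at least $m^{2-\epsilon}$ paths.*

**Proof.** Use the preceding construction with $X=\mu=1$ and forget the directions. It consists of two trees whose roots are joined by a path of $3\lambda$ links, and $m=O(\ell\lambda)$. Let $C$ be the largest cost or deviation, and add $C$ to every nominal cost. This gives the first property. The second is verified in Appendix A.

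All costs are positive, so optimal walks are paths. All paths from a source to a sink have the same number of links, so the optimal ones are unchanged. Without a table, the third case of the counting argument cannot occur. Since $X=1$, a stored path in either of the other two cases determines its good pair. The labels therefore hold at least $\lambda^2/2^\ell$ paths. This is at least $m^{2-\epsilon}$ if $\log_b2\le\epsilon/2$ and $\ell$ is large. ◀

▶ Remark. Switches also give a weaker bound for labels that are arbitrary bit strings, by the counting method of [11]. Join $\lambda$ sources to a center, and the center to $\lambda$ sinks, with all indices in every set $Y_e$. For a binary matrix $B$, let the arc of source $i$ carry $\phi(z)=B_{iz}$. Let the arc of sink $j$ carry $\phi(j)=0$ and $\phi(z)=2$ for $z\ne j$. With $G=3$, the robust distance from source $i$ to sink $j$ is $\kappa+B_{ij}$. So $2\lambda$ labels determine $\lambda^2$ bits, while $m=O(\lambda^2)$. Exact robust distance labels thus need $\Omega(\sqrt m)$ bits on trees with doubled edges.

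## 7 Conclusion

On graphs with separator exponent below one, exact robust distances can be retrieved in sublinear time from subquadratic space, for any given budget and polynomially bounded integral deviations. The reason is that the queries between two regions share few thresholds. Within transit schemes, for constant budgets and exponents up to $1/2$, we have determined the trade-off between labels and tables up to a factor $m^\epsilon$. Labels alone can be almost as large as a complete distance table, even when the highway dimension is bounded.

Two gaps remain for $\alpha>0$. Our oracle takes time $\tilde O(r^{1+\alpha})$, although for constant budgets width $O(r)$ suffices at the same table size. We also do not know whether width $\tilde O(r)$ is attainable for large budgets. Outside the transit model, near-linear space with polylogarithmic query time is not ruled out.

## A Proofs

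**Proof of Lemma 2.** Suppose that an arc set has treewidth less than $w$. Its arcs can be placed at the leaves of a tree of maximum degree three so that every tree edge splits them into two sets with at most $w$ common vertices [18].

Give the arcs nonnegative weights, none exceeding two thirds of the total. Then some tree edge leaves at least one third of the weight on each side. Otherwise we could orient every edge towards its heavier side, and a vertex without outgoing edges would give a contradiction. Splitting a region along such an edge increases $\sum_R|\partial R|$ by at most $2w$.

Start with the single region $A$. Using unit weights, split every region with more than $r$ arcs. This produces $O(m/r)$ regions. For each $i\ge0$, the split regions of size in $((3/2)^ir,(3/2)^{i+1}r]$ are pairwise disjoint. Hence, at the end of this phase,

$$\sum_R|\partial R|=O\Big(\sum_{i\ge0}\frac{m}{((3/2)^ir)^{1-\alpha}}\Big)=O(m/r^{1-\alpha}).$$

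Now let $w\ge 2$ be a constant multiple of $r^\alpha$ which exceeds the treewidth of every set of at most $r$ arcs. While a region has more than $12w$ boundary vertices, assign each of them to one incident arc of the region. Split the region using the numbers of assigned vertices as weights.

Both parts have at least $4w$ boundary vertices. The potential $\sum_R\max(|\partial R|-4w,0)$ therefore drops by at least $2w$. It follows that there are only $O(m/r)$ further splits.

For a polynomial running time, compute the splits from a logarithmic approximation of treewidth. ◀

**Proof of Lemma 3.** The function $f(\theta):=\delta^R_\theta(x,y)$ is continuous and piecewise linear, with slopes in $\{-r,\dots,0\}$. Consider a point $\theta_0>0$ and a path that is shortest immediately to its left. The cost of this path equals $f$ at $\theta_0$ and bounds $f$ from above to the right. So the slope of $f$ increases at $\theta_0$ by at most the number of arcs of $R$ with deviation $\theta_0$.

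The increases of the slope thus sum to at most $r$, and its decreases sum to at most $2r$. Hence $f$ has at most $3r$ breakpoints. Subdivide further at the deviations of $R$. On each resulting interval, both $f$ and all path costs are affine. A path that is shortest at an interior point is then shortest throughout.

Between consecutive deviations, the profile is the solution of a parametric shortest path problem with parameter coefficients $0$ and $-1$. This problem is solvable in polynomial time [15]. ◀

**Proof of the second property in Theorem 10.** After division by $C$, all lengths lie in $[1,3]$. If $\rho<12$, a ball of radius $4\rho$ has a bounded number of vertices, and we take all of them.

Otherwise let $h\ge0$ be the largest integer with $12b^h\le\rho$. Every path has at most $7\lambda$ links. If $h>\ell$, no path is longer than $\rho$, and there is nothing to show.

Let $h\le\ell$. On every chain of level greater than $h$, and on the path between the roots, mark both ends and every $b^h$-th vertex. A path without marked vertices has at most $4b^h$ links, so its length is at most $\rho$.

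The marked vertices form a tree of degree at most $b+1$, in which neighbors have distance at least $b^h>\rho/(12b)$. Two marked vertices in a ball of radius $4\rho$ are therefore at most $96b$ steps apart in this tree. Their number is bounded in terms of $b$ alone. ◀
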